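# Nagaev Inequalities with Weak Variance for Stochastic Gradient Descent: A Sharp Threshold at Four Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Lou and Wu recently proved Nagaev-type inequalities for strongly convex stochastic gradient descent (SGD) whose gradient noise has a finite $q$-th moment, $q>2$. Their sub-Gaussian terms contain the trace of the noise covariance, even for a single coordinate. We determine how far the trace can be reduced toward the largest eigenvalue, for fluctuations about the mean and with constants free of the dimension. For the last iterate, this replacement is valid when $q\le4$. When $q>4$ it fails, and a third term of the form $\exp(-z^4/\gamma_t^3)$ is needed, where $\gamma_t$ is the step size. We find the order of the worst-case deviation at all small failure probabilities, and the optimal variance factor for the Polyak-Ruppert average. The lower bounds hold for large $t$, step sizes at most the inverse smoothness constant, and any prescribed condition number greater than one. The examples have smooth objectives and additive noise. They depend on the horizon, and their dimension grows with it.**

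***Index Terms*—Concentration inequalities, Lower bounds, Nonlinear autoregression, Stochastic gradient descent, Weak variance.**

## I. Introduction

Let $F(\omega)=\mathbb E f(\omega,X)$ be strongly convex on $\mathbb R^d$, with minimizer $\omega^*$. Given i.i.d. samples $X_1,X_2,\dots$, the SGD algorithm [2] and its Polyak-Ruppert average [3], [4] are
$$\omega_t=\omega_{t-1}-\gamma_t\nabla f(\omega_{t-1},X_t),\qquad \bar\omega_t=\frac1t\sum_{s=1}^t\omega_s,\tag{1}$$
where $\gamma_t=\gamma_1t^{-\beta}$ and $\beta\in(0,1)$. We take $\omega_0=\omega^*$; Remark 2 covers other initial values.

Suppose that the noise $\varepsilon_t=-\nabla f(\omega^*,X_t)$ satisfies $\mathbb E|\varepsilon_t|^q\le M^q$ for some $q>2$. Under a stochastic Lipschitz condition, Zhang, Lou and Wu [1, Theorem 9] showed that, for every unit vector $\alpha$,
$$\mathbb P(|\alpha^\top(\omega_t-\omega^*)|>z)\le\frac{CM^q\gamma_t^{q-1}}{z^q}+2\exp\Big(-\frac{cz^2}{M_2^2\gamma_t}\Big),\tag{2}$$
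where $M_2^2=\mathbb E|\varepsilon_t|^2$. They proved a companion inequality for $\bar\omega_t$ and noted that the polynomial terms cannot be improved.

This paper concerns the other term. The quantity $M_2^2$ is the trace of $\operatorname{Cov}(\varepsilon_t)$. For a projection of a sum of independent vectors, Nagaev's inequality [5] needs only the *weak variance* $\sigma^2=\|\operatorname{Cov}(\varepsilon_t)\|_{\rm op}$, which can be $d$ times smaller. The weak variance also governs upper deviations of norms of such sums [6]. A nonlinear gradient, however, passes noise from one direction to another. Does SGD still fluctuate about its mean on the scale set by $\sigma$?

The answer changes at $q=4$. Consider the worst case over all dimensions and all problems with given convexity, smoothness and noise parameters. Under the conditions of Theorem 4, the deviation of $\alpha^\top\omega_t$ from its mean at a small failure probability $\delta$ has the exact order
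$$\sigma\gamma_t^{1/2}\log^{1/2}(1/\delta)+M\gamma_t^{3/4}\log^{1/4}(1/\delta)+M\gamma_t^{1-1/q}\delta^{-1/q}.\tag{3}$$
The first and last terms correspond to the two regimes in (2). The middle term is absorbed by the last when $q\le4$, and it can dominate both when $q>4$. Under the same conditions, the worst-case variance of $\alpha^\top\bar\omega_t$ has order $v_t/t$, where
$$v_t=\sigma^2+M^2\gamma_t^{1-2/r},\qquad r=\min\{q,4\}.\tag{4}$$
We prove a Nagaev inequality for the average with this variance factor.

Nagaev-type bounds for SGD were obtained for linear regression in [7], for constant step sizes in [8], and for nonconvex stationarity in [9]. Exact tail laws under infinite variance are studied in [10]. Closest to our question, Merad and Gaïffas [11] gave dimension-free bounds for constant step sizes. They impose an exponential-type concentration assumption on the gradient, and their bound for the average requires a linear gradient. Our upper bounds need only the two assumptions behind (2).

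The exponent $1/4$ has a classical precedent: a nonconvex Lipschitz function on $\{-1,1\}^n$ can fluctuate on the scale $n^{1/4}$ [12, Ch. 1]. That example does not transfer directly to SGD. The contraction shrinks past noise gradually and destroys the lattice, the drift must be the gradient of a convex function, and the observed statistic is linear. Our main construction is a smooth, nearly quadratic objective that produces the same scale despite these constraints.

Section II states the upper bounds. Section III states the lower bounds and describes the examples. Section IV contains the proofs.

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, $\mathbb E_0Y=Y-\mathbb EY$ and $\Gamma_t=\gamma_1+\dots+\gamma_t$. Positive constants $C,c$, and those implicit in $\asymp$, depend only on $q,\beta,\gamma_1$ and the numbers $\mu,L$ below. In particular they do not depend on $d$, $\sigma$ or $M$. Numbered constants keep their values.

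## II. Concentration with weak variance

### A. Assumptions and a transport inequality

Throughout, $q>2$ and $\mathbb E\nabla f(\omega,X)=\nabla F(\omega)$.

**Assumption 1.** For some $\mu>0$ and all $\omega,\omega'$,
$$(\omega-\omega')^\top\{\nabla F(\omega)-\nabla F(\omega')\}\ge\mu|\omega-\omega'|^2.$$

**Assumption 2.** For all $\omega,\omega'$,
$$\|\nabla f(\omega,X)-\nabla f(\omega',X)\|_q\le L|\omega-\omega'|.$$
Moreover, $\|\varepsilon_1\|_q\le M$ and $\|\operatorname{Cov}(\varepsilon_1)\|_{\rm op}\le\sigma^2$, where $0<\sigma\le M$.

These are Assumptions 1 and 2 of [1], since $\sigma=M$ is always admissible. Both upper bounds rest on the following inequality for nonlinear autoregressions.

**Proposition 1.** *Let $Y_s=T_s(Y_{s-1})+\zeta_s$ for $1\le s\le t$. Here $Y_0$ is non-random, the maps $T_s$ are non-random and 1-Lipschitz, and the $\zeta_s$ are independent and centered. Let $V,B,A>0$ satisfy*
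$$\sum_s\|\operatorname{Cov}(\zeta_s)\|_{\rm op}\le V,\qquad\sum_s\mathbb E|\zeta_s|^q\le B^q,\qquad\sum_s\mathbb E|\zeta_s|^4\mathbb I\{|\zeta_s|\le B\}\le A^4.$$
*Suppose that $|G(y)-G(y')|\le\sum_s\lambda_s|y_s-y_s'|$, where $\lambda_s\ge0$ and $\sum_s\lambda_s\le1$. Then $\mathbb E_0G(Y_1,\dots,Y_t)=U+U'$, where $U,U'$ are centered functions of $(\zeta_s)$, $\|U'\|_q\le CB$, and*
$$\mathbb P\big\{|U|>6(\sqrt{Vu}+Au^{1/4}+B\sqrt u+Bu)\big\}\le2e^{-u},\qquad u>0.\tag{5}$$

When $q\le4$ one may take $A=B$, which explains the threshold. The proof uses Marton's sequential coupling [13] and a weighted Pinsker estimate in the spirit of Bolley and Villani [14]. Fourth roots of the entropy already appear in [14].

### B. Concentration of the SGD iterates

**Theorem 2.** *Under Assumptions 1 and 2, for every 1-Lipschitz $g:\mathbb R^d\to\mathbb R$, every $t\ge1$ and every $z>0$,*
$$\mathbb P(|\mathbb E_0g(\omega_t)|>z)\le\frac{CM^q\gamma_t^{q-1}}{z^q}+2\exp\Big(-\frac{cz^2}{\sigma^2\gamma_t}\Big)+2\exp\Big(-\frac{cz^4}{M^4\gamma_t^3}\Big)\mathbb I\{q>4\}.\tag{6}$$
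*In the last term, $M^4$ may be replaced by $\mathbb E|\varepsilon_1|^4$.*

**Remark 1.** Take $g(\omega)=|\omega-\omega^*|$, whose mean at time $t$ is at most $CM_2\gamma_t^{1/2}$ [1, Theorem 4]. For $q>4$, Hölder's inequality bounds $\|\varepsilon_1\|_4\gamma_t^{3/4}$ by a weighted geometric mean of $M_2\gamma_t^{1/2}$ and $M\gamma_t^{1-1/q}$. Young's inequality and (6) then give, for every $q>2$ and $\delta\le1/2$,
$$|\omega_t-\omega^*|\le C\big\{M_2\gamma_t^{1/2}+\sigma\gamma_t^{1/2}\log^{1/2}(1/\delta)+M\gamma_t^{1-1/q}\delta^{-1/q}\big\}$$
with probability at least $1-\delta$. This strengthens (2), since it controls the whole vector and the trace no longer multiplies the logarithm. □

### C. Concentration of the Polyak-Ruppert average

**Theorem 3.** *Under Assumptions 1 and 2, for every 1-Lipschitz $g$, every $t\ge1$ and every $z>0$,*
$$\mathbb P\Big(\Big|\frac1t\sum_{s=1}^t\mathbb E_0g(\omega_s)\Big|>z\Big)\le\frac{CM^qt}{(tz)^q}+2\exp\Big(-\frac{ctz^2}{v_t}\Big).\tag{7}$$

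**Remark 2.** For linear $g$, the polynomial term is that of [1, Theorem 10], while $M_2^2$ is replaced by $v_t$, which tends to $\sigma^2$. Inequality (7) is centered at the mean. It therefore needs neither $\beta>1/2$ nor a condition on the Hessian, and it says nothing about the bias, which is bounded in [1].

By Lemma 10, a non-random start $\omega_0\ne\omega^*$ adds $C|\omega_0-\omega^*|^qe^{-ct^{1-\beta}}/z^q$ to (6) and $C|\omega_0-\omega^*|^q/(tz)^q$ to (7). □

## III. Lower bounds

### A. Worst-case deviations

Let $\mathfrak P$ be the class of all problems, in all dimensions, that satisfy Assumptions 1 and 2 with given $q,\mu,L,\sigma,M$. With $\alpha$ ranging over unit vectors, define
$$\mathcal Q_t(\delta)=\inf\Big\{z>0:\ \sup_{\mathfrak P,\alpha}\mathbb P(|\mathbb E_0(\alpha^\top\omega_t)|>z)\le\delta\Big\}.$$

**Theorem 4.** *Let $L>\mu$ and $\gamma_1L\le1$. There are constants $t_*$ and $\delta_*>0$, depending only on $q,\beta,\gamma_1,\mu,L$, such that for all $t\ge t_*$, $0<\delta\le\delta_*$ and $0<\sigma\le M$,*
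$$\mathcal Q_t(\delta)\asymp\sigma\gamma_t^{1/2}\log^{1/2}(1/\delta)+M\gamma_t^{3/4}\log^{1/4}(1/\delta)+M\gamma_t^{1-1/q}\delta^{-1/q}.$$

**Corollary 5.** *Let $L>\mu$ and $\gamma_1L\le1$. Inequality (6) without its last term holds for all linear 1-Lipschitz $g$, with constants depending only on $q,\beta,\gamma_1,\mu,L$, if and only if $q\le4$.*

**Theorem 6.** *Let $L>\mu$ and $\gamma_1L\le1$. After enlarging $t_*$, for all $t\ge t_*$ and $0<\sigma\le M$,*
$$\sup_{\mathfrak P,\alpha}\operatorname{Var}(\alpha^\top\omega_t)\asymp\gamma_tv_t,\qquad\sup_{\mathfrak P,\alpha}\operatorname{Var}(\alpha^\top\bar\omega_t)\asymp\frac{v_t}t.$$

**Remark 3.** The polynomial term in (7) contributes only $O(M^2t^{2/q-2})=o(v_t/t)$ to the variance. Hence $v_t$ cannot be replaced in (7) by anything of smaller order. For $q\ge4$, the weak variance gives the order of the worst-case variance exactly when $M^2/\sigma^2=O(\gamma_t^{-1/2})$. Further moments do not help, because the example behind this threshold has bounded noise. □

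**Remark 4.** The examples depend on $t$ and, in Theorem 4, on $\delta$. Their dimension is at most polynomial in $t$ and $M/\sigma$.

They also satisfy the Hessian condition of [1, Assumption 3],
$$|\nabla F(\omega)-\nabla^2F(\omega^*)(\omega-\omega^*)|\le\varrho|\omega-\omega^*|^2,$$
but we claim no bound on $\varrho M$ that is uniform in $t$. The *dilation* $f\mapsto a^2f(\cdot/a,X)$ multiplies the iterates and the noise by $a$, preserves $\mu$ and $L$, and divides $\varrho$ by $a$. Thus Corollary 5 remains true if $\varrho\le1$ is imposed. □

### B. The construction

Divide $f$ by $(\mu+L)/2$ and multiply $\gamma_1$ by the same number. We may then assume $\mu=1-\kappa$, $L=1+\kappa$ and $\gamma_1<1$, with $\kappa\in(0,1)$.

Fix a large $t$ and put $n=1/\gamma_t$ and $\ell=\lfloor n/20\rfloor$. Both $n$ and $t/n$ tend to infinity with $t$. Define
$$\Pi_{u,s}=\prod_{j=u+1}^s(1-\gamma_j),\qquad k_{u,s}=\gamma_{u+1}\Pi_{u+1,s}\quad(0\le u<s),$$
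and $k_{u,s}=0$ for $u\ge s$. Then $\Pi_{0,s}+\sum_uk_{u,s}=1$, and $\Pi_{u,s}\le e^{-(s-u)/n}$ for $u\le s\le t$. Since $1\le n\gamma_j\le2$ on $[t/2,t]$,
$$\Pi_{u,s}\ge1-\frac{2(s-u)}n\ge0.6,\qquad k_{u,s}\ge\frac{0.6}n\qquad\text{for }\ \frac t2\le u<s\le\min\{t,u+4\ell\}.\tag{8}$$

The first step shows that SGD can imitate a three-stage nonlinear filter.

**Lemma 7.** *Let $\Phi:\mathbb R^m\to\mathbb R^{m'}$ be 1-Lipschitz, with $\Phi(0)=0$ and $|\Phi|\le R$. For bounded, centered, i.i.d. $X_s\in\mathbb R^m$, define*
$$x_s=\sum_{h=1}^s\gamma_h\Pi_{h,s}X_h,\qquad y_s=\frac1R\sum_uk_{u,s}\Phi(x_u),\qquad Z_s=\sum_jk_{j,s}|y_j|^2.\tag{9}$$
*Let $\eta\in(0,1)$ and $\theta=\kappa\eta/80$. There is an $F\in C^\infty(\mathbb R^{m+m'+1})$, with bounded third derivatives and $\|\nabla^2F-I\|_{\rm op}\le\kappa$, such that SGD for $f(\omega,X)=F(\omega)-(X,0,0)^\top\omega$, started at $\omega^*$, satisfies*
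$$|\widehat Z_s-Z_s|\le4\eta\ \text{ for all }s,\qquad\text{where }\ \widehat Z_s=\frac{\alpha^\top\omega_s}{\theta^2R}\tag{10}$$
*and $\alpha$ is the last coordinate vector.*

Next we choose the noise. Let $m\ge\max\{t^3,M^2/\sigma^2\}$ be prime, and index the standard basis $(e_j)$ of $\mathbb R^m$ by $\mathbb Z_m$. Set
$$X_s=n\xi_se_{J_s},$$
where $J_s$ is uniform on $\mathbb Z_m$, and $\xi_s\in\{-1,0,1\}$ is symmetric, independent of $J_s$, and nonzero with probability $p_0$. Then $\|X_s\|_q=np_0^{1/q}$ and $\operatorname{Cov}(X_s)=(n^2p_0/m)I$. Dilation by $M/(np_0^{1/q})$ therefore puts the problem of Lemma 7 in $\mathfrak P$.

With $b_{h,s}=n\gamma_h\Pi_{h,s}$, estimate (13) below gives
$$x_s=\sum_{h\le s}b_{h,s}\xi_he_{J_h},\qquad\sum_{h\le s}b_{h,s}^2\le C_1n\quad(t/2\le s\le t).\tag{11}$$
Let $\mathcal D$ be the event that $J_1,\dots,J_t$ are distinct. It is independent of $(\xi_s)$ and has probability at least $1-1/t$.

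The central step is a Lipschitz map that reads increments of the *undamped* walk $S_u=\xi_1+\dots+\xi_u$ from the damped states $x_u$.

**Lemma 8.** *Let $t$ be large and $p_0=1$. Let $p\in[1/n,1]$ be a multiple of $1/m$, and put $\phi=2\pi p$ and $R=p^{-1/2}$. There is a 1-Lipschitz $\Phi:\mathbb R^m\to\mathbb R^{2m^3}$, with $\Phi(0)=0$ and $|\Phi|\le R$, such that on $\mathcal D$,*
$$R^{-2}\Phi(x_u)^\top\Phi(x_{u'})=\Omega(u,u')\cos\{\phi(S_{u'}-S_u)\},\qquad u,u'\in[t/2,t].\tag{12}$$
*The kernel $\Omega$ takes values in $[0,1]$, is non-random, and does not depend on $p$. It vanishes if $|u-u'|>n$. It is at least $c$ if $|u-u'|\le\ell$ and $u,u'\ge3t/5$.*

**Remark 5.** For $p\asymp n^{-1/2}$, the phase in (12) changes by order one in $n$ steps. So $Z_t$ fluctuates by order one and $\alpha^\top\omega_t$ by order $R\asymp n^{1/4}$. After dilation this is $M\gamma_t^{3/4}$.

The dilated noise satisfies $\mathbb E\exp\{(v^\top\varepsilon_1)^2(\log m)/M^2\}\le2$ for every unit vector $v$, and $m$ may be arbitrarily large. Hence even sub-Gaussian projections of scale $\sigma$ would not remove the middle term of (3). □

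## IV. Proofs

### A. Lemmas

For fixed $a>0$ and $j\ge1$, splitting the sums at $t/2$ and at $2h$ gives the standard estimates
$$\sum_{s\le t}\gamma_s^je^{-a(\Gamma_t-\Gamma_s)}\le C\gamma_t^{j-1},\qquad\sum_{s\ge h}e^{-a(\Gamma_s-\Gamma_h)}\le\frac C{\gamma_h}.\tag{13}$$
We remove prefactors from exponential bounds by
$$\min\{1,2je^{-y}\}\le(2je^{-y})^{1/j}\le2e^{-y/j},\qquad j=1,2,\dots\tag{14}$$

**Lemma 9** (Fuk [15]). *Let $D_k$ be real martingale differences whose conditional second and $q$-th absolute moments are bounded by constants $a_k$ and $a_k'$. Then, for $x>0$,*
$$\mathbb P\Big(\Big|\sum_kD_k\Big|>x\Big)\le\frac{C\sum_ka_k'}{x^q}+2\exp\Big(-\frac{cx^2}{\sum_ka_k}\Big).$$

We use the autoregressive coupling of [1]. Put $T_s(\nu)=\nu-\gamma_s\nabla F(\omega^*+\nu)$, $\nu_0=0$ and $\nu_s=T_s(\nu_{s-1})+\gamma_s\varepsilon_s$. Let
$$\rho_s=(1-2\mu\gamma_s+8qL^2\gamma_s^2)^{1/2}>0,\qquad\rho_{h,s}=\prod_{j=h+1}^s\rho_j.$$
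Since $\rho_s\le e^{-\mu\gamma_s/2}$ for all $s\ge C$, we have $\rho_{h,s}\le Ce^{-\mu(\Gamma_s-\Gamma_h)/2}$.

The next lemma is essentially [1, Lemmas 3 and 7, Theorem 4]. We recall the proof to show that its constants are dimension-free.

**Lemma 10.** *The map $T_s$ is $\rho_s$-Lipschitz. Step $s$ multiplies the $L^q$ distance between two SGD runs driven by the same samples by at most $\rho_s$. Moreover,*
$$\|\omega_s-\omega^*\|_q\le CM\gamma_s^{1/2},\qquad\|\omega_s-\omega^*-\nu_s\|_q\le CM\gamma_s.\tag{15}$$

*Proof.* The squared Lipschitz constant of $T_s$ is at most $1-2\mu\gamma_s+L^2\gamma_s^2$. By [1, Proposition 1], $\|\xi+\zeta\|_q^2\le\|\xi\|_q^2+(q-1)\|\zeta\|_q^2$ whenever $\mathbb E(\zeta\mid\xi)=0$. The centered gradient $\nabla f-\nabla F$ is $2L$-Lipschitz in $L^q$.

These facts give the second assertion. With $d_s=\omega_s-\omega^*$, they also give
$$\|d_s\|_q^2\le\rho_s^2\|d_{s-1}\|_q^2+2qM^2\gamma_s^2,$$
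$$\|d_s-\nu_s\|_q^2\le\rho_s^2\|d_{s-1}-\nu_{s-1}\|_q^2+4qL^2\gamma_s^2\|d_{s-1}\|_q^2.$$
Iterate and apply (13). □

**Lemma 11.** *Let $\Psi$ be a 2-Lipschitz map between Euclidean spaces with $|\Psi|\le1$, and let $\eta\in(0,1)$. There is a real $C^\infty$ function $G(x,v)$ with bounded third derivatives such that*
$$|\nabla G|\le3,\qquad\|\nabla^2G\|_{\rm op}\le40/\eta,\qquad|\nabla_vG(x,v)-\Psi(x)|\le\eta\ \text{ for }|v|\le1/2.$$

*Proof.* Let $G_0(x,v)=\Psi(x)^\top v/\max\{1,|v|\}$, which is bounded and 3-Lipschitz. With $\tau=\eta/40$ and $w=(x,v)$, set
$$\widetilde G(w)=\sup_a\inf_b\Big\{G_0(w+a+b)+\frac{|b|^2}{4\tau}-\frac{|a|^2}{2\tau}\Big\}.$$
By the theorem of Lasry and Lions [16], this regularization of a bounded uniformly continuous function has a $1/\tau$-Lipschitz gradient. Both operations preserve the Lipschitz constant 3, so we may restrict them to $|b|\le12\tau$ and $|a|\le6\tau$.

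Let $|v|\le1/2+\tau$, and note that $1/2+19\tau<1$. Replacing $v$ by $v+v'$, for small $v'$, changes the expression in braces by $\Psi(x)^\top v'$ up to an error of at most $36\tau|v'|$, uniformly in $a,b$. Hence $|\nabla_v\widetilde G(x,v)-\Psi(x)|\le36\tau$.

Convolve $\widetilde G$ with a smooth probability density supported in the ball of radius $\tau$. This preserves the bounds on the first two derivatives and raises the error to at most $38\tau\le\eta$. □

### B. Proof of Proposition 1

Put $\zeta_s'=\mathbb E_0(\zeta_s\mathbb I\{|\zeta_s|\le B\})$ and $\zeta_s''=\zeta_s-\zeta_s'$. Let $Y'$ be the recursion driven by $\zeta'$ from $Y_0$. Define $U=\mathbb E_0G(Y')$ and $U'=\mathbb E_0\{G(Y)-G(Y')\}$.

*Large increments.* We have $\sum_s\mathbb E|\zeta_s''|^2\le B^2$ and $\sum_s\mathbb E|\zeta_s''|^q\le(2B)^q$. For non-random $x$ and centered $\zeta$, Taylor's formula gives
$$\mathbb E|x+\zeta|^q\le|x|^q+C(|x|^{q-2}\mathbb E|\zeta|^2+\mathbb E|\zeta|^q).$$
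Apply this conditionally with $x=T_s(Y_{s-1})-T_s(Y_{s-1}')$, and sum over $s$. The number $D=\max_s\|Y_s-Y_s'\|_q$ then satisfies $D^q\le C(D^{q-2}B^2+B^q)$. Thus $\|U'\|_q\le2D\le CB$.

*Small increments.* We have $|\zeta_s'|\le2B$, $\operatorname{Cov}(\zeta_s')\preceq\operatorname{Cov}(\zeta_s)$ and $\sum_s\mathbb E|\zeta_s'|^4\le16A^4$. Let $P=\bigotimes_sP_s$ be the law of $\zeta'$. Suppose that $P(U>z)=e^{-H}>0$, and let $Q=P(\cdot\mid U>z)$.

Let $\varphi_s$ be the conditional density of the $s$-th coordinate under $Q$, given the earlier ones, with respect to $P_s$. Put $h_s=\int\varphi_s\log\varphi_s\,dP_s$. The chain rule gives $\sum_s\mathbb E_Qh_s=H$. We have $\int(\sqrt{\varphi_s}-1)^2dP_s\le h_s$ and $|\varphi_s-1|\le2|\sqrt{\varphi_s}-1|+(\sqrt{\varphi_s}-1)^2$. Therefore every bounded $\chi$ satisfies
$$\int|\chi||\varphi_s-1|\,dP_s\le2\|\chi\|_{L^2(P_s)}\sqrt{h_s}+\|\chi\|_{L^\infty(P_s)}h_s.\tag{16}$$

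Construct $\tilde\zeta\sim Q$ and $\zeta'\sim P$ one coordinate at a time, coupling the two conditional laws maximally. Write $\Delta_s=\tilde\zeta_s-\zeta_s'$, and let $\mathbb E_s$ denote expectation given the joint past before step $s$. Maximality gives $\mathbb E_s|\Delta_s|^2\le2\int|x|^2|\varphi_s-1|\,dP_s$. Apply (16) to linear functions and to $|x|^2$, and then use the Cauchy-Schwarz inequality. This yields
$$\sum_s\mathbb E|\mathbb E_s\Delta_s|\le2\sqrt{VH}+2BH,\qquad\sum_s\mathbb E|\Delta_s|^2\le16A^2\sqrt H+8B^2H.$$

Let $\widetilde Y$ be the recursion driven by $\tilde\zeta$. For $a>0$ and past-measurable $x$, Jensen's inequality gives
$$\mathbb E_s\sqrt{a^2+|x+\Delta_s|^2}\le\sqrt{a^2+|x|^2}+|\mathbb E_s\Delta_s|+\frac{\mathbb E_s|\Delta_s|^2}{2a}.$$
Iterate, using that $T_s$ is 1-Lipschitz, and optimize over $a$:
$$\max_s\mathbb E|\widetilde Y_s-Y_s'|\le2\sqrt{VH}+2BH+\big(32A^2\sqrt H+16B^2H\big)^{1/2}.$$
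The left side is at least $\mathbb EG(\widetilde Y)-\mathbb EG(Y')=\mathbb E_QU>z$. If $z$ is the threshold in (5), this forces $H>u$. The same argument applies to $-U$. □

### C. Proof of Theorem 2

The sequence $Y_s=\rho_{s,t}\nu_s$ has the form required by Proposition 1, with $\zeta_s=\rho_{s,t}\gamma_s\varepsilon_s$. By (13), we may take
$$V=C\sigma^2\gamma_t,\qquad B=CM\gamma_t^{1-1/q}.$$
We take $A=B$ if $q\le4$, and $A=C\|\varepsilon_1\|_4\gamma_t^{3/4}$ otherwise.

Apply the proposition to $g(\omega^*+Y_t)$ and use (15). We obtain $\mathbb E_0g(\omega_t)=U+U''$, where $U$ satisfies (5) and $\|U''\|_q\le CB$. Markov's inequality handles $U''$.

We may assume $z\ge B$, since otherwise (6) is trivial. Then (5) gives
$$\mathbb P(|U|>z/2)\le2\exp\big(-c\min\{z^2/V,\ z^4/A^4,\ z/B\}\big).$$
Both $e^{-cz/B}$ and $e^{-cz^4/B^4}$ are at most $C(B/z)^q$, which proves (6). □

### D. Proof of Theorem 3

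Following the idea of [1], we use blocks of growing length. Let $t_0=0$, and let $t_k$ be the first index with $\Gamma_{t_k}-\Gamma_{t_{k-1}}\ge1$, cutting the last block at $t$. There are $K\le Ct\gamma_t$ blocks $I_k=(t_{k-1},t_k]$. Write $n_k$ for their lengths. Each block satisfies $\sum_{s\in I_k}\gamma_s\le1+\gamma_1$.

*Step 1: the autoregression.* Reveal the samples one block at a time, and write $\sum_{s\le t}\mathbb E_0g(\omega^*+\nu_s)=\sum_kD_k$ as a sum of martingale differences. Given the first $k-1$ blocks, $D_k$ is the centered version of
$$\sum_{s\in I_k}g(\omega^*+\nu_s)+g_k(\nu_{t_k}),\qquad g_k(\nu)=\mathbb E\Big\{\sum_{t_k<s\le t}g(\omega^*+\nu_s)\,\Big|\,\nu_{t_k}=\nu\Big\}.$$
Let $h=t_{k-1}+1$. By (13) and Lemma 10, both $n_k$ and the Lipschitz constant of $g_k$ are at most $C/\gamma_h$.

Put $w_s=\prod_{j=s+1}^{t_k}\max\{1,\rho_j\}$, which lies in $[1,C]$. After division of the functional by a constant, Proposition 1 applies conditionally to $Y_s=w_s\nu_s/\gamma_h$, with
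$$V_k=C\sigma^2n_k,\qquad A_k=CMn_k^{1/r},\qquad B_k=CMn_k^{1/q}.$$
It splits $D_k$ into martingale differences $U_k+U_k'$. Set $W_k=V_k+A_k^2+B_k^2$. By Hölder's inequality,
$$\sum_kB_k^q\le CM^qt,\qquad\sum_kW_k\le C(\sigma^2t+M^2K^{1-2/r}t^{2/r})\le Ctv_t.$$
Lemma 9 therefore bounds $\mathbb P(|\sum_kU_k'|>x)$ by
$$\frac{CM^qt}{x^q}+2\exp\Big(-\frac{cx^2}{tv_t}\Big).\tag{17}$$

Integrating (5) shows that, conditionally, $\|U_k\|_j\le C(\sqrt{W_kj}+B_kj)$ for $j\ge2$. By the moment criterion for sub-gamma variables [17, Theorem 2.3], the conditional mean of $e^{\lambda U_k}$ is at most $e^{C\lambda^2W_k}$ for $|\lambda|\le c/B_k$. Chernoff's bound gives
$$\mathbb P\Big(\Big|\sum_kU_k\Big|>x\Big)\le2e^{-cx^2/(tv_t)}+2e^{-cx/\max_kB_k}.$$
This is again bounded by an expression of the form (17).

*Step 2: the coupling error.* Let $R_k=\sum_{s\in I_k}\{g(\omega_s)-g(\omega^*+\nu_s)\}$. By (15), $\|R_k\|_q\le CM$.

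Take $j=\lceil C\log(2t)\rceil$. For $k>j$, define $\widetilde R_k$ in the same way after restarting $(\omega,\nu)$ from $(\omega^*,0)$ at time $t_{k-j}$. For $k\le j$, put $\widetilde R_k=R_k$. If the constant in $j$ is large, Lemma 10 gives
$$\sum_k\|R_k-\widetilde R_k\|_q\le CMte^{-\mu j/2}\le CM.$$
Within each residue class of $k$ modulo $j$, the $\widetilde R_k$ are independent. Apply Lemma 9 to each class at level $x/(2j)$, apply Markov's inequality to the restart error, and use (14):
$$\mathbb P\Big(\Big|\sum_k\mathbb E_0R_k\Big|>x\Big)\le\frac{CKj^qM^q}{x^q}+2\exp\Big(-\frac{cx^2}{Kj^3M^2}\Big).$$
Here $Kj^q\le Ct$ and $Kj^3M^2\le CtM^2\gamma_t^{1/2}\le Ctv_t$, so (17) applies once more. Add the three bounds at $x=tz/3$ and use (14). □

### E. Proof of Lemma 7

By dilation, assume $R=1$. Let $G_1$ and $G_2$ be given by Lemma 11 for $\Phi$ and for $y\mapsto\min\{|y|^2,1\}$, respectively. For $\omega=(x,y,z)$, define
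$$\mathcal U(\omega)=\theta G_1(x,y)+\theta^3G_2(y/\theta,z/\theta),\qquad F(\omega)=\tfrac12|\omega|^2-\mathcal U(\omega).$$
Then $\|\nabla^2\mathcal U\|_{\rm op}\le80\theta/\eta=\kappa$. Since $\omega_0=\omega^*=\nabla\mathcal U(\omega_0)$, the iterates $\omega_s=(\hat x_s,\hat y_s,\hat z_s)$ satisfy
$$\omega_s=(x_s,0,0)+\Pi_{0,s}\nabla\mathcal U(\omega_0)+\sum_uk_{u,s}\nabla\mathcal U(\omega_u).\tag{18}$$
The weights are nonnegative and sum to one. Consequently
$$|\hat x_s-x_s|\le3\theta,\qquad|\hat y_s|\le6\theta\le\tfrac12,\qquad|\hat z_s|\le3\theta^2\le\tfrac\theta2.$$

The gradient approximations of Lemma 11 thus hold along the whole trajectory. First, $|\nabla_y\mathcal U(\omega_u)/\theta-\Phi(x_u)|\le\eta+6\theta$. Since $\Phi(x_0)=0$, (18) gives $|\hat y_s/\theta-y_s|\le\eta+6\theta$.

Next, because $|y_u|\le1$,
$$\big|\partial_z\mathcal U(\omega_u)/\theta^2-|y_u|^2\big|\le\eta+2(\eta+6\theta)\le4\eta.$$
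Since $y_0=0$, a second use of (18) proves (10). □

### F. Proof of Lemma 8

Choose $\mathcal E\subset\mathbb Z_m$ with $pm$ elements. For $a=(a_1,a_2)\in\mathbb Z_m^2$, define $w_a\in\mathbb R^m$ by
$$w_a^{(l)}=2\pi\big(p-\mathbb I\{a_1l+a_2\in\mathcal E\}\big),\qquad l\in\mathbb Z_m.$$
For uniform $a$, the values $a_1l+a_2$ are uniform and pairwise independent. Hence
$$e^{iw_a^{(l)}}=e^{i\phi},\qquad\frac1{m^2}\sum_a(w_a^\top v)^2=4\pi^2p(1-p)|v|^2.\tag{19}$$

Let $\psi(b)=\max\{0,\min(b-\frac12,1-b)\}$, and let $\operatorname{cl}$ clip each coordinate to $[-1,1]$. Define $\Psi:\mathbb R^m\to\mathbb C^{m^3}\cong\mathbb R^{2m^3}$ by
$$\Psi_{j,a}(x)=\frac1m\,\psi(|x^{(j)}|)\exp\Big\{i\,w_a^\top\operatorname{cl}\Big(\frac x{|x^{(j)}|}\Big)\Big\},$$
with value zero when $x^{(j)}=0$. These are Fourier features, as in [18], except that $x$ is measured in units of one of its own coordinates.

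*Lipschitz constant.* The map $\Psi$ is locally Lipschitz, and $|\Psi(x)|^2=\sum_j\psi^2(|x^{(j)}|)\le|x|^2$. Where $|x^{(j)}|\ge1/2$, the derivative of $\operatorname{cl}(x/|x^{(j)}|)$ in direction $v$ has norm at most $2|v|+4|x||v^{(j)}|$. By (19), for almost every $x$,
$$|D\Psi(x)v|^2\le|v|^2+4\pi^2p\sum_j\psi^2(|x^{(j)}|)\big(2|v|+4|x||v^{(j)}|\big)^2\le(1+Cp|x|^2)|v|^2.$$
Let $\operatorname{pr}$ be the projection onto the ball $|x|^2\le C_1n$. Since $pn\ge1$, for a large constant $C_2\ge\sqrt{C_1}$ the map
$$\Phi=\frac{\Psi\circ\operatorname{pr}}{C_2\sqrt{pn}}$$
is 1-Lipschitz and bounded by $p^{-1/2}$. By (11), on $\mathcal D$ the projection fixes $x_u$ for $u\in[t/2,t]$.

*The identity.* Work on $\mathcal D$. Take $j=J_h$, and suppose that $h\le u<t$ and $b_{h,u}\le1$. Step $u+1$ multiplies all existing coordinates by $1-\gamma_{u+1}$, so their ratios to $|x^{(j)}|$ do not change. It also creates one new coordinate, of modulus $n\gamma_{u+1}\ge1\ge b_{h,u+1}$. The clipped ratio of this coordinate is exactly $\xi_{u+1}$.

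By (19), the exponential in $\Psi_{j,a}$ is therefore multiplied by $e^{i\phi\xi_{u+1}}$, for every $a$. The condition $b_{h,u}\le1$ persists as $u$ increases. This proves (12), with
$$\Omega(u,u')=\frac1{C_2^2n}\sum_{h\le\min\{u,u'\}}\psi(b_{h,u})\psi(b_{h,u'}).$$

*The kernel.* By (11) and the Cauchy-Schwarz inequality, $\Omega\le1$. If $u'>u+n$, then $b_{h,u'}<b_{h,u}/2$, so every summand vanishes.

Now let $3t/5\le u\le u'\le u+\ell$. As $h$ decreases from $u$ to $\lceil t/2\rceil$, the number $b_{h,u}$ moves from at least 1 to $o(1)$, and $b_{h-1,u}\ge(1-2/n)b_{h,u}$. Hence $b_{h,u}\in[0.7,0.9]$ for at least $cn$ indices $h$. For these indices, (8) gives $b_{h,u'}\in[0.6,0.9]$. Since $\psi\ge0.1$ on that interval, $\Omega(u,u')\ge c$. □

### G. Proofs of Theorem 4 and Corollary 5

The upper bound in Theorem 4 follows from (6). For the lower bound, it suffices to obtain each of the three terms separately. We use the normalization of Section III-B and write $\Lambda=\log(1/\delta)$.

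*The first term.* Take $d=1$ and $f(\omega,X)=\omega^2/2-X\omega$. Let $X\sim N(0,c\sigma^2)$, with $c$ so small that $\|X\|_q\le\sigma$. By (8), $\omega_t$ is Gaussian with variance at least $c\sigma^2/n$. Thus $\mathcal Q_t(\delta)\ge c\sigma(\gamma_t\Lambda)^{1/2}$.

*A reduction.* The other two examples use Lemma 7 with $X_s=n\xi_se_{J_s}$. Delete the terms with $u<t/2$ from the definition of $y_j$ in (9). For $s\in[2t/3,t]$, this changes $Z_s$ by at most $Ce^{-t/(12n)}$, as one sees by splitting the sum over $j$ at $7t/12$.

In both examples, the resulting quantity agrees on $\mathcal D$ with a function $Z_s^*\in[0,1]$ of $\xi_1,\dots,\xi_s$ alone. Off $\mathcal D$ we still have $|\widehat Z_s-Z_s^*|\le5$. So, for fixed $\eta$, large $t$ and $s\in[2t/3,t]$,
$$|\widehat Z_s-Z_s^*|\le5\eta\ \text{ on }\mathcal D,\qquad\mathbb E|\widehat Z_s-Z_s^*|\le6\eta.\tag{20}$$

*Example A: the second term.* Take $p_0=1$ and the map of Lemma 8. Then
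$$Z_s^*=\sum_{u,u'\ge t/2}a_s(u,u')\cos\{\phi(S_{u'}-S_u)\},\qquad a_s(u,u')=\Omega(u,u')\sum_jk_{j,s}k_{u,j}k_{u',j}.\tag{21}$$
The coefficients are nonnegative, have sum at most one, and vanish when $|u-u'|>n$. By (8) and Lemma 8,
$$a_s(u,u')\ge c/n^2\qquad\text{for }u,u'\in[s-2\ell,s-\ell],\quad s\in[2t/3,t].\tag{22}$$

Put $N=1/(\phi^2n)$, and suppose that $N_0\le N\le n/900$ for a large constant $N_0$. This ensures $p\ge1/n$ and $\phi\ell\ge1$. Define
$$D=\sum_{u,u'}a_t(u,u')\big[1-\cos\{\phi(S_{u'}-S_u)\}\big]\in[0,2].$$
Then $\mathbb E_0Z_t^*=-\mathbb E_0D$ and $\mathbb ED\le\phi^2n/2=1/(2N)$.

Let $Q$ be the law under which the signs are independent, have mean $1/(\phi\ell)$ for $h\in(t-2\ell,t-\ell]$, and have mean zero elsewhere. Its relative entropy with respect to the original law is at most $\ell/(\phi\ell)^2\le30N$.

Consider $u,u'\in[t-2\ell,t-\ell]$ with $u'-u\ge\ell/2$. Under $Q$, the variable $\phi(S_{u'}-S_u)$ has mean in $[1/2,1]$ and variance at most $1/N$. Its expected cosine is therefore at most $\cos(1/2)+N^{-1/2}\le0.9$. By (22), $\mathbb E_QD\ge c_1$, where $c_1$ does not depend on $p$ or $\eta$. Hence $Q(D\ge c_1/2)\ge c_1/4$.

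For any event $E$, the entropy inequality states that $Q(E)\log\{1/\mathbb P(E)\}\le\mathrm{KL}(Q\|\mathbb P)+\log2$. It gives
$$\mathbb P(D\ge c_1/2)\ge e^{-CN}.$$
Take $N_0\ge4/c_1$ and $\eta=c_1/100$. By (20) and the independence of $\mathcal D$ from the signs,
$$\mathbb P(|\mathbb E_0\widehat Z_t|>c_1/4)\ge e^{-C_3N},$$
where we may assume $C_3\ge900$.

If $4C_3N_0\le\Lambda\le n$, choose the multiple $p$ of $1/m$ so that $\Lambda/4\le C_3N\le\Lambda/2$. This is possible because $m/n$ is large. The last probability then exceeds $\delta$, and $R=p^{-1/2}\asymp(n\Lambda)^{1/4}$. Dilation by $M/n$ yields
$$\mathcal Q_t(\delta)\ge cM\gamma_t^{3/4}\Lambda^{1/4}.$$
If $\Lambda>n$, the second term of (3) is at most $M\gamma_t\Lambda^{1/2}$, which is bounded by a constant times the third.

*Example B: the third term.* Take $\Phi(x)=\min\{|x|,1\}$ and $R=1$. On $\mathcal D$ we have $|x_u|^2=\sum_hb_{h,u}^2\xi_h^2$, so $Z_s^*$ is nondecreasing in each $|\xi_h|$. For $s\in[2t/3,t]$,
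$$\mathbb EZ_s^*\le C_1np_0,\qquad Z_s^*\ge c_2\ \text{ if }\xi_h\ne0\text{ for some }h\in(s-4\ell,s-2\ell].\tag{23}$$
The first bound follows from Jensen's inequality and (11). The second follows from (8), because such a jump makes $|x_u|\ge0.6$ throughout $[s-2\ell,s]$.

Suppose that $np_0\le c_3:=\min\{1,c_2/(4C_1)\}$, and take $\eta=c_2/100$. The jump event in (23) has probability at least $\ell p_0$. By (20),
$$\mathbb P(|\mathbb E_0\widehat Z_t|>c_2/2)\ge\ell p_0/2.$$
For small $\delta_*$, we may choose $p_0=3\delta/\ell$. Dilation by $M/(np_0^{1/q})$ gives $\mathcal Q_t(\delta)\ge cM\gamma_t^{1-1/q}\delta^{-1/q}$. This proves Theorem 4.

*The corollary.* Theorem 2 covers $q\le4$. Let $q>4$, $\sigma=M\gamma_t^{1/2}$ and $z=cM\gamma_t^{3/4}$, with $c$ small. By Theorem 4, the worst-case tail probability at $z$ exceeds $\delta_*$ for all large $t$. The first two terms of (6), whatever their constants, are at most $C\gamma_t^{q/4-1}+2\exp(-c\gamma_t^{-1/2})$, which tends to zero. □

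### H. Proof of Theorem 6

The upper bounds follow by integrating (6) and (7). The lower bound for $\omega_t$ follows from Theorem 4 at $\delta=\delta_*$ and Chebyshev's inequality.

For the average, first consider the Gaussian example. By (8), the coefficient of $X_h$ in $\sum_{s\le t}\omega_s$ is at least $c$ for $t/2\le h\le t-\ell$. Hence $\operatorname{Var}(\bar\omega_t)\ge c\sigma^2/t$.

Now take Example A with $N\in[1,2]$, or Example B with $np_0=c_3$. Relations (20)–(23) hold for these choices and any fixed $\eta$. We show that, for a small constant $\eta$ and before dilation,
$$\operatorname{Var}(\alpha^\top\bar\omega_t)\ge cR^2n/t.\tag{24}$$
After dilation, the right side has order $M^2\gamma_t^{1/2}/t$ in Example A and $M^2\gamma_t^{1-2/q}/t$ in Example B. So (24) completes the proof.

*Step 1: test variables.* Choose at least $ct/n$ disjoint intervals $I=(s_0-\ell,s_0]$ inside $[3t/4,7t/8]$. For each one, we construct a function $\chi_I\in[-1,1]$ of $(\xi_h)_{h\in I}$ with two properties:

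1. $\operatorname{Cov}(Z_s^*,\chi_I)\ge0$ for all $s\in(s_0-\ell,t]$.
2. $\operatorname{Cov}(Z_s^*,\chi_I)\ge c$ for at least $cn$ indices $s\in(s_0,s_0+3\ell]$.

In Example A, write $S_I=\sum_{h\in I}\xi_h$ and take $\chi_I=\cos(\phi S_I)$. For an interval $I'$ with $|I\cap I'|=j$,
$$\operatorname{Cov}\{\cos(\phi S_{I'}),\chi_I\}=\tfrac12(\cos\phi)^{|I\triangle I'|}\big\{1+(\cos2\phi)^j-2(\cos\phi)^{2j}\big\}.$$
Since $\phi$ is small and $\cos^2\phi=(1+\cos2\phi)/2$, this is nonnegative by convexity. With (21), this gives property 1.

If $I'\subset I$ and $j\ge\ell/4$, the expression in braces equals $(1-e^{-j\phi^2})^2+O(1/n)$, so the covariance is at least $c$. For $s\in[s_0+\ell,s_0+3\ell/2]$, the window in (22) contains $[s_0-\ell/2,s_0]$. It thus supplies at least $cn^2$ such intervals $I'=(u,u']$, which gives property 2.

In Example B, let $\chi_I$ be the indicator that $\xi_h\ne0$ for some $h\in I$. Monotonicity gives $\mathbb E(Z_s^*\mid\chi_I=0)\le\mathbb EZ_s^*$, which is property 1. For $s\in[s_0+2\ell,s_0+3\ell]$, (23) gives $\operatorname{Cov}(Z_s^*,\chi_I)\ge\frac34c_2\,\mathbb P(\chi_I=1)\ge c$.

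*Step 2: distant times.* Integrate Theorem 2 with $q=4$. Every 1-Lipschitz $g$ then satisfies
$$\operatorname{Var}g(\omega_{s_0})\le C(n/m+\sqrt{np_0})\le CR^2,$$
with $C$ independent of $\eta$.

The noise is additive and $\gamma_1L\le1$. Hence, for $s_0\le s\le t$, the map $\omega\mapsto\mathbb E(\alpha^\top\omega_s\mid\omega_{s_0}=\omega)$ is $e^{-\mu(s-s_0)/n}$-Lipschitz. The Markov property and the Cauchy-Schwarz inequality give
$$|\operatorname{Cov}(\widehat Z_s,\chi_I)|\le C\theta^{-2}e^{-\mu(s-s_0)/n}.$$

*Step 3: summation.* The covariance vanishes for $s\le s_0-\ell$. Use Step 1 and (20) up to time $\min\{t,s_0+n\eta^{-1/2}\}$, and Step 2 afterwards. Since $\theta=\kappa\eta/80$,
$$\operatorname{Cov}\Big(\sum_{s\le t}\widehat Z_s,\chi_I\Big)\ge n\big(c-C\eta^{1/2}-C\eta^{-2}e^{-\mu\eta^{-1/2}}\big),$$
where $c$ and $C$ do not depend on $\eta$. Fix $\eta$ so small that the right side is at least $cn/2$.

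The variables $\chi_I$ are independent and have variance at most one. Bessel's inequality therefore yields
$$\operatorname{Var}\Big(\sum_{s\le t}\widehat Z_s\Big)\ge c\,\frac tn\,n^2,$$
which is (24). □

## V. Conclusion and discussion

Over the strongly convex class of [1], with unrestricted dimension, we have determined the worst-case order of the centered deviations of the SGD iterate and of the variance of its average. For $2<q\le4$, the two-term Nagaev inequality for the iterate holds with the weak variance. For $q>4$, nonlinearity creates a quartic regime, which persists for bounded additive noise.

Our examples use many more coordinates than steps. We have not determined the smallest dimension in which the quartic regime appears, or the sharp bound when the product $\varrho M$ is prescribed as well.
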